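\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{definition}{Definition}
\newcommand{\res}{\mathbin{\upharpoonright}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bu}{\mathbf{u}}

\begin{document}
\title{Noisy Turing Reductions and Strong Data Processing Inequalities for Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Case proved that a computable Lipschitz reduction cannot raise the lower or upper mutual dimension of two sequences. We strengthen this theorem in two directions.

First, we let the reduction read its oracle $X\in\Sigma^\infty$ through a computable memoryless channel $W$. For all $X$ and $Y$, if the noise is Martin-L\"of random relative to $(X,Y)$ and $Z$ is computed from the noisy oracle with use at most $n+o(n)$, then
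\[
mdim(Z:Y)\le G_W\bigl(\dim(X),mdim(X:Y)\bigr),
\]
and the same holds with $Mdim$ in place of $mdim$. Here $G_W(s,t)\le t$ is defined by an optimization over one use of the channel. The bound is attained for every such $W$ and all $0\le t\le s\le\log|\Sigma|$. The noiseless channel gives Case's theorem.

Second, we remove the bound on the use under randomness hypotheses. If $(X,Y)$ is Martin-L\"of random for a computable ergodic measure, then these inequalities, including Case's, hold for all Turing reductions. For pairs that are random for a computable memoryless source, we find the optimal bound in terms of the dimension of $Z$. When only $X$ is assumed random for such a source, we find the optimal factor by which independent noise contracts the information that the whole oracle $X$ holds about $Y$.
\end{abstract}

\section{Introduction}
A data processing inequality expresses the principle that work done on one object cannot create information about another. In Shannon's theory, the principle has a quantitative form. Noisy processing can force a definite loss of shared information, and \emph{strong data processing inequalities} determine the size of that loss \cite{WZ,WW,AG}. We prove inequalities of this strength for individual infinite sequences.

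Our measure of shared information is the mutual dimension of Case and Lutz \cite{CL15,CL18}. With $I(x:y)=K(y)-K(y\,|\,x)$, the \emph{lower} and \emph{upper mutual dimensions} are
\[
mdim(X:Y)=\liminf_{n\to\infty}\frac{I(X\res n:Y\res n)}{n},\qquad
Mdim(X:Y)=\limsup_{n\to\infty}\frac{I(X\res n:Y\res n)}{n}.
\]
We measure dimension in bits per symbol so that different alphabets can be mixed. Over a single alphabet $\Sigma$, this multiplies the usual values by $\log|\Sigma|$.

Case and Lutz \cite{CL15} proved a data processing inequality for computable Lipschitz functions on Euclidean space. For sequences, the main theorem of Case \cite{Case} states that
\begin{equation}\label{case}
mdim(Z:Y)\le mdim(X:Y)\quad\text{and}\quad Mdim(Z:Y)\le Mdim(X:Y)
\end{equation}
whenever $Z$ is computed from $X$ with use $n+O(1)$. He also showed that use $\alpha n+O(1)$, where $\alpha\ge1$, costs at most a factor $\alpha$. These results concern deterministic processing, they never guarantee a loss, and they give no bound when the use is superlinear.

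Two earlier results bear directly on noisy processing. Levin's conservation inequalities \cite{Levin} say that random processing is unlikely to increase algorithmic mutual information. Posobin and Shen \cite{PS} found the least amount by which random bit flips increase Kolmogorov complexity and dimension. A conditional form of their theorem leads to the bit-flip instance of our upper bound, for almost every noise sequence. We use a different argument, which covers every computable memoryless channel.

In Section 3, we pass $X$ through such a channel $W$, with noise that is random relative to $(X,Y)$, and compute $Z$ from the result with use at most $\alpha n+o(n)$, where $\alpha\ge1$. Our main theorem says that, for all $X$ and $Y$,
\[
mdim(Z:Y)\le\alpha\, G_W\bigl(\dim(X),mdim(X:Y)\bigr)
\]
and
\[
Mdim(Z:Y)\le\alpha\, G_W\bigl(\dim(X),Mdim(X:Y)\bigr),
\]
where
\begin{equation}\label{G}
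G_W(s,t)=\min\Bigl\{t,\ \max\bigl\{I(U;B): H(A)\ge s,\ H(A\,|\,U)\ge s-t\bigr\}\Bigr\}.
\end{equation}
The maximum is over Markov chains $U\to A\to B$ in which $B$ is the output of $W$ on the letter $A$. Since $G_W(s,t)\le t$, the noiseless channel gives both of Case's results. For noisy channels the bound can be much smaller than $t$. For example, if $X$ is binary of dimension $1$, $mdim(X:Y)=1/2$, and bits are flipped with probability $0.1$, then the bound for $\alpha=1$ is below $0.31$. We also show that, for $\alpha=1$, the value $G_W(s,t)$ is attained for every $W$ and all $0\le t\le s\le\log|\Sigma|$.

For arbitrary Turing reductions, \eqref{case} is false (Example \ref{example}), so removing the use bound requires a hypothesis on the sequences. Case and Lutz \cite{CL18} computed the mutual dimension of pairs that are random for a memoryless source, and Hoyrup \cite{Hoyrup} computed the dimension of sequences that are random for an ergodic source. Zimmermann \cite{Zim} proved an almost-everywhere relation between oracle complexity and fiber entropy. Limits on extracting common information from correlated finite strings go back to G\'acs and K\"orner \cite{GK}; see also \cite{Rom}.

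In Section 4, we prove three results that need no bound on the use.
\begin{enumerate}
\item If $(X,Y)$ is random for a computable ergodic measure, then the main theorem holds with $\alpha=1$ for every Turing reduction. In particular, \eqref{case} holds for every $Z\le_T X$.
\item If $(X,Y)$ is random for a computable memoryless source, then every $Z\le_TX$ satisfies
\[
mdim(Z:Y)\le F(\dim(Z))\quad\text{and}\quad Mdim(Z:Y)\le F(\operatorname{Dim}(Z)).
\]
Here $F\le mdim(X:Y)$ is the information bottleneck function of the source, and it is optimal.
\item If $X$ is random for a computable memoryless source and $Y$ is arbitrary, then noise that is random relative to $(X,Y)$ multiplies the lower and upper densities of $K(Y\res n)-K^X(Y\res n)$ by at most the Ahlswede--G\'acs constant $\eta$. This constant is optimal. For fair coin tosses and flip probability $p$, it is $(1-2p)^2$.
\end{enumerate}
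The last result yields, for every rational $t\in(0,1)$, two binary sequences of mutual dimension $t$ that no pair of Turing reductions, one applied to each, can turn into binary sequences of larger mutual dimension.

\section{Preliminaries}
Alphabets are finite and logarithms are to base $2$. We write $S\res n$ for the prefix of $S$ of length $n$. As in \cite{Case}, the \emph{use} at $n$ of a reduction of $Z$ to $X$ is the length of the prefix of $X$ needed by the computation of $Z\res n$. A \emph{cl-reduction} has use at most $n+O(1)$.

We write $K$ for prefix-free Kolmogorov complexity and $K^S$ for its relativization to an oracle $S$. The dimensions $\dim(S)$ and $\operatorname{Dim}(S)$ are the lower and upper limits of $K(S\res n)/n$. Implied constants may depend on the sequences and the channel, but not on $n$. For strings of length $O(n)$, symmetry of information gives
\begin{equation}\label{chain}
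K(u,v\,|\,w)=K(u\,|\,w)+K(v\,|\,u,w)+O(\log n).
\end{equation}
Hence $I(u:v)=I(v:u)+O(\log n)$. Also, $I(u':v')\le I(u:v)+O(\log n)$ whenever $K(u'\,|\,u)$ and $K(v'\,|\,v)$ are $O(\log n)$. The \emph{coding theorem} says that $K^S(y)\le-\log g(y)+O(1)$ whenever $g\ge0$ is summable and lower semicomputable relative to $S$.

\emph{Random} always means Martin-L\"of random. If $S$ is random for a computable measure $\lambda$, then:
\begin{itemize}
\item $K(S\res n)\ge-\log\lambda(S\res n)-O(1)$ (the Levin--Schnorr theorem);
\item $S$ lies in only finitely many members of any uniformly effectively open family with summable measures (a Solovay test);
\item every nonnegative, lower semicomputable, $\lambda$-integrable function is finite at $S$;
\item the image of $S$ under a total computable map is random for the image measure.
\end{itemize}
These facts relativize; see \cite{DH,LV}.

A \emph{channel} from $\Sigma$ to $\Gamma$, where $|\Sigma|\ge2$, is a stochastic matrix $W(b\,|\,a)$ with computable entries. For $X\in\Sigma^\infty$, let $W_X$ be the product measure $\prod_iW(\cdot\,|\,X[i])$ on $\Gamma^\infty$.

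\begin{definition}
A sequence $X'$ is a \emph{$W$-copy of $X$ over $Y$} if it is $W_X$-random relative to $(X,Y)$.
\end{definition}

For all $X$ and $Y$, the $W$-copies of $X$ over $Y$ have $W_X$-measure $1$. For the identity channel, $X$ itself is the only copy. We need the following form of van Lambalgen's theorem, in which $Y$ may also be omitted.

\begin{theorem}[\cite{VV,Tak}]\label{vL}
Let $\mu$ be a computable measure on pairs of sequences. Form a measure on triples by drawing $(X,Y)$ from $\mu$ and then $X'$ from $W_X$. A triple $(X,Y,X')$ is random for this measure if and only if $(X,Y)$ is $\mu$-random and $X'$ is a $W$-copy of $X$ over $Y$.
\end{theorem}

Let $\sigma$ be the left shift. An \emph{ergodic} measure is one that is invariant and ergodic for $\sigma$. The next two facts are often stated for binary sequences, but their proofs apply to any finite alphabet.

\begin{theorem}\label{erg}
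Let $\mu$ be an ergodic measure with entropy rate $e$.
\begin{enumerate}
\item We have $K(S\res n)/n\to e$ for $\mu$-almost every $S$ \cite{Brudno}. If $\mu$ is computable, this holds for every $\mu$-random $S$ \cite{Hoyrup}.
\item If $\mu$ is computable and $C$ is effectively closed with $\mu(C)>0$, then every $\mu$-random $S$ has a shift $\sigma^kS$ in $C$ \cite{BDHMS}.
\end{enumerate}
\end{theorem}

Shannon entropy and mutual information are written $H(A)$ and $I(A;B)$. A \emph{$W$-chain} is a triple $(U,A,B)$ of finite-valued random variables, with $A\in\Sigma$ and $B\in\Gamma$, such that the law of $B$ given $(U,A)$ is $W(\cdot\,|\,A)$. For a computable distribution $P$ on $\Sigma$ with positive entries, define
\begin{align*}
F(\tau)&=\sup\{I(U;B):(U,A,B)\text{ is a $W$-chain},\ A\sim P,\ I(U;A)\le\tau\},\\
\eta&=\sup_{\tau>0}F(\tau)/\tau.
\end{align*}
Both depend on $P$ and $W$. If $P$ is uniform on $\{0,1\}$ and $W$ flips a bit with probability $p$, then $\eta=(1-2p)^2$ \cite{AG}.

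\begin{theorem}\label{shannon}
For each $\ell$, let $\ba\sim P^\ell$, and let $\bb$ be obtained by passing the letters of $\ba$ independently through $W$.
\begin{enumerate}
\item \textup{(\cite{AK,AC})} For all $\tau\ge0$ and $\varepsilon>0$, there are $\ell$ and a function $f$ on $\Sigma^\ell$ such that $H(f(\ba))\le\ell(\tau+\varepsilon)$ and $I(f(\ba);\bb)\ge\ell(F(\tau)-\varepsilon)$.
\item \textup{(\cite{AG}; see \cite[Theorems 1, 3 and 4]{AGKN})} For every $\theta>\eta$, there is a $q>1$ such that, for all $\ell$ and all $f:\Gamma^\ell\to[0,\infty)$,
\[
\bigl\|\E[f(\bb)\,|\,\ba]\bigr\|_q\le\|f(\bb)\|_{\theta q}.
\]
\end{enumerate}
\end{theorem}

\section{Noisy Reductions with Bounded Use and Strong Data Processing Inequalities}
This section proves the main theorem and shows that its bound is attained. We fix a channel $W$ from $\Sigma$ to $\Gamma$ and begin with two supporting lemmas. The first replaces a pair of strings by a pair of random letters. It combines the typization method of \cite{HRSV} with the classical device of conditioning on the past \cite{WZ,AK}.

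\begin{lemma}\label{letter}
For all $x\in\Sigma^n$, $x'\in\Gamma^n$, and strings $y$, there are finite-valued random variables $U,A,B$ such that $(A,B)$ has the empirical distribution of the pairs $(x[i],x'[i])$ and
\begin{align*}
nH(A\,|\,U)&\le K(x\,|\,y),\\
nH(B\,|\,U)&\le K(x'\,|\,y),\\
nH(A,B\,|\,U)&\ge K(x,x'\,|\,y)-O(\log n).
\end{align*}
\end{lemma}

\begin{proof}
Let $\mathcal S$ consist of the pairs $(v,v')\in\Sigma^n\times\Gamma^n$ that have the same empirical distribution as $(x,x')$ and satisfy $K(v\,|\,y)\le K(x\,|\,y)$ and $K(v'\,|\,y)\le K(x'\,|\,y)$. This set contains $(x,x')$ and can be enumerated from $y$ and $O(\log n)$ further bits. Therefore
\[
\log|\mathcal S|\ge K(x,x'\,|\,y)-O(\log n).
\]
Let $(\ba,\bb)$ be uniform on $\mathcal S$, and let $J$ be independent of it and uniform on $\{0,\dots,n-1\}$. Put
\[
A=\ba[J],\qquad B=\bb[J],\qquad U=(J,\ba\res J,\bb\res J).
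\]
Then $(A,B)$ has the required law, and the chain rule gives $nH(A,B\,|\,U)=\log|\mathcal S|$. By Kraft's inequality, $\ba$ takes at most $2^{K(x|y)}$ values, so
\[
nH(A\,|\,U)\le\sum_{i<n}H(\ba[i]\,|\,\ba\res i)=H(\ba)\le K(x\,|\,y).
\]
The same argument applies to $B$.
\end{proof}

Call a finite-valued triple $(U,A,B)$ \emph{admissible} if $W(B\,|\,A)>0$ almost surely. Its \emph{profile} consists of the law of $(A,B)$ and the numbers $H(A\,|\,U)$, $H(B\,|\,U)$, and $H(A,B\,|\,U)$. Its \emph{defect} is
\[
\Delta=\E[-\log W(B\,|\,A)]-H(A,B\,|\,U)+H(A\,|\,U).
\]

\begin{lemma}\label{compact}
The profiles of admissible triples form a compact set, on which $H(A)$, $H(A\,|\,U)$, $I(U;B)$, and $\Delta$ are continuous. Moreover, $\Delta\ge0$, with equality exactly for $W$-chains.
\end{lemma}

\begin{proof}
Let $Q$ range over the distributions on $\{(a,b):W(b\,|\,a)>0\}$, with marginals $Q_1$ and $Q_2$. The vectors $(Q,H(Q_1),H(Q_2),H(Q))$ form a compact subset of a Euclidean space. The profiles are exactly their finite convex combinations, with $U$ indexing the terms, so the profiles also form a compact set. Continuity follows from the definitions. Finally, $\Delta$ is the average relative entropy of the law of $B$ given $(U,A)$ with respect to $W(\cdot\,|\,A)$.
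\end{proof}

\begin{definition}
For $0\le s\le\log|\Sigma|$ and $t\ge0$, let $G_W(s,t)$ be given by \eqref{G}, with the maximum taken over $W$-chains.
\end{definition}

A uniform $A$ and a constant $U$ meet the constraints, and the maximum exists by Lemma \ref{compact}. The function $G_W$ is nondecreasing in $t$. The next lemma is the central step.

\begin{lemma}[Noisy Processing Lemma]\label{npl}
Let $X'$ be a $W$-copy of $X$ over $Y$. Suppose that, along an infinite set of $n$,
\[
\frac{I(X\res n:Y\res n)}{n}\to t\quad\text{and}\quad\frac{I(X'\res n:Y\res n)}{n}\to r.
\]
Then $r\le t$, and there is a $W$-chain $(U,A,B)$ with
\[
H(A)\ge\dim(X),\qquad H(A\,|\,U)\ge\dim(X)-t,\qquad I(U;B)\ge r,
\]
in which the law of $A$ is a limit point of the empirical distributions of the prefixes of $X$.
\end{lemma}

\begin{proof}
Write $x,x',y$ for the prefixes of $X,X',Y$ of length $n$, and put
\[
L=-\sum_{i<n}\log W(x'[i]\,|\,x[i]).
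\]
The Levin--Schnorr theorem relative to $(X,Y)$ shows that $L$ is finite and that $K(x'\,|\,x,y)\ge L-O(\log n)$. Coding $x'$ by its probability given $x$ shows that $K(x'\,|\,x)\le L+O(\log n)$. Thus
\begin{equation}\label{noise}
K(x'\,|\,x,y)=L+O(\log n)\quad\text{and}\quad K(x'\,|\,x)=L+O(\log n).
\end{equation}
By \eqref{chain} and \eqref{noise},
\begin{align*}
I(x':y)&\le I(\langle x,x'\rangle:y)+O(\log n)\\
&=I(x:y)+K(x'\,|\,x)-K(x'\,|\,x,y)+O(\log n)\\
&=I(x:y)+O(\log n).
\end{align*}
Hence $r\le t$, which is an instance of Levin's conservation principle.

Let $(U_n,A_n,B_n)$ be given by Lemma \ref{letter}. It is admissible because $L$ is finite, and $n\E[-\log W(B_n\,|\,A_n)]=L$. By \eqref{chain} and \eqref{noise}, we have $K(x,x'\,|\,y)=K(x\,|\,y)+L+O(\log n)$. The defect $\Delta_n$ of the triple therefore satisfies
\begin{align*}
0\le n\Delta_n&\le L-K(x,x'\,|\,y)+nH(A_n\,|\,U_n)+O(\log n)\\
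&=nH(A_n\,|\,U_n)-K(x\,|\,y)+O(\log n)\\
&\le O(\log n).
\end{align*}
This gives both $\Delta_n\to0$ and
\[
nH(A_n\,|\,U_n)\ge K(x\,|\,y)-O(\log n)=K(x)-I(x:y)-O(\log n).
\]
At most $2^{nH(Q)}$ strings of length $n$ have a given empirical distribution $Q$. Hence $nH(A_n)\ge K(x)-O(\log n)$ and $nH(B_n)\ge K(x')-O(\log n)$. The latter inequality and Lemma \ref{letter} give
\[
nI(U_n;B_n)\ge K(x')-K(x'\,|\,y)-O(\log n)=I(x':y)-O(\log n).
\]
By Lemma \ref{compact}, a subsequence of these profiles, taken within the given set of $n$, converges to the profile of an admissible triple. Its defect is zero, so it is a $W$-chain. Dividing the inequalities above by $n$ and passing to the limit completes the proof.
\end{proof}

\begin{definition}
Let $\alpha\ge1$. A sequence $Z$ is \emph{$(W,\alpha)$-reducible to $X$ over $Y$} if it is Turing reducible, with use at most $\alpha n+o(n)$, to some $W$-copy of $X$ over $Y$.
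\end{definition}

We can now state the main theorem.

\begin{theorem}\label{main}
For all sequences $X\in\Sigma^\infty$, $Y$, and $Z$, if $Z$ is $(W,\alpha)$-reducible to $X$ over $Y$, then
\[
mdim(Z:Y)\le\alpha\,G_W\bigl(\dim(X),mdim(X:Y)\bigr)
\]
and
\[
Mdim(Z:Y)\le\alpha\,G_W\bigl(\dim(X),Mdim(X:Y)\bigr).
\]
\end{theorem}

\begin{proof}
Let $X'$ be the copy from which $Z$ is computed. Every pair of limits $(t,r)$ as in Lemma \ref{npl} satisfies $r\le G_W(\dim(X),t)$. Both ratios in that lemma are bounded, so there is such a pair with $t=mdim(X:Y)$, and it has $r\ge mdim(X':Y)$. There is also a pair with $r=Mdim(X':Y)$, and it has $t\le Mdim(X:Y)$. This proves the theorem for $Z=X'$ and $\alpha=1$.

The passage from $X'$ to $Z$ follows Case \cite{Case}. Fix a rational $\beta>\alpha$ and put $m=\lceil\beta n\rceil$. For large $n$, the strings $Z\res n$ and $Y\res n$ are computable from $X'\res m$ and $Y\res m$, respectively, together with $n$. Hence
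\[
I(Z\res n:Y\res n)\le I(X'\res m:Y\res m)+O(\log n).
\]
The values of $m$ have bounded gaps, and appending boundedly many symbols changes mutual information by $O(\log n)$. The lower and upper limits of $I(X'\res m:Y\res m)/m$ along these values are therefore $mdim(X':Y)$ and $Mdim(X':Y)$. Divide by $n$, take limits, and let $\beta$ decrease to $\alpha$.
\end{proof}

For the two standard binary channels, the bound has a closed form. Let $h$ be the binary entropy function, let $h^{-1}$ take values in $[0,1/2]$, and put $p\star p'=p(1-p')+p'(1-p)$.

\begin{corollary}
Let $\Sigma=\{0,1\}$ and $d=\max\{s-t,0\}$. If $W$ flips a bit with computable probability $p\le1/2$, then Theorem \ref{main} holds with
\[
G_W(s,t)=\min\bigl\{t,\ 1-h(p\star h^{-1}(d))\bigr\}.
\]
If $W$ erases a bit with computable probability $p$, then it holds with
\[
G_W(s,t)=\min\bigl\{t,\ (1-p)(1-d)\bigr\}.
\]
\end{corollary}

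\begin{proof}
For flips, $H(B)\le1$, and Mrs.\ Gerber's lemma \cite{WZ} gives $H(B\,|\,U)\ge h(p\star h^{-1}(H(A\,|\,U)))$. For erasures, $I(U;B)=(1-p)I(U;A)$. The constraint $H(A\,|\,U)\ge d$ now bounds $I(U;B)$ by the stated expressions. Both are attained when $U$ is a fair bit and $A$ is obtained by flipping it with probability $h^{-1}(d)$.
\end{proof}

We next show that the bound for $\alpha=1$ is attained. The construction uses superposition coding, an idea of Cover \cite{Cover}. The sequence $Y$ records a list of codewords, and $X$ is a random perturbation of those codewords.

\begin{theorem}\label{sharp}
For all $0\le t\le s\le\log|\Sigma|$, there are $X,Y\in\Sigma^\infty$ and a $W$-copy $X'$ of $X$ over $Y$ such that
\begin{align*}
\dim(X)=\operatorname{Dim}(X)&=s,\\
mdim(X:Y)=Mdim(X:Y)&=t,\\
mdim(X':Y)=Mdim(X':Y)&=G_W(s,t).
\end{align*}
\end{theorem}

\begin{proof}
Write $G=G_W(s,t)$, and take a chain attaining the maximum in \eqref{G}. Enlarge $U$ by revealing $A$ on an independent event of probability $\rho$. This preserves the chain property, does not decrease $I(U;B)$, and multiplies $H(A\,|\,U)$ by $1-\rho$. We may therefore assume that $H(A\,|\,U)=s-t$. Then $I(U;A)\ge t$.

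\emph{One block.} Given $\ell$, let $m=\lfloor2^{\ell t}\rfloor$. Draw a codebook $\bu_1,\dots,\bu_m$ of words of length $\ell$, with all letters independent and distributed as $U$. Let $M$ be uniform on $\{1,\dots,m\}$. Generate $\ba$ from $\bu_M$ letter by letter using the law of $A$ given $U$, and generate $\bb$ from $\ba$ using $W$. Entropies below are computed for a fixed codebook.

Let $(C,\bc)$ be either $(A,\ba)$ or $(B,\bb)$. Let $V$ be the $\ell$-fold product of the conditional law of $C$ given $U$, and let $\pi$ be the $\ell$-fold product of the law of $C$. When averaging over codebooks, symmetry lets us take $M=1$. Put $\iota=\log(V(\bc\,|\,\bu_1)/\pi(\bc))$. Jensen's inequality, applied to the other codewords, gives
\begin{align*}
\E\, I(M;\bc)&=\E\log\frac{V(\bc\,|\,\bu_1)}{\frac1m\sum_jV(\bc\,|\,\bu_j)}\\
&\ge-\E\log\bigl(m^{-1}+2^{-\iota}\bigr)\\
&\ge\E\min\{\log m,\iota\}-1\\
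&\ge\ell\min\{t,I(U;C)\}-O(\sqrt\ell).
\end{align*}
The last step holds because $\iota$ is a sum of $\ell$ independent, uniformly bounded variables of mean $I(U;C)$.

Every codebook has $I(M;\ba)\le\ell t$. By Markov's inequality, it follows that $I(M;\ba)=\ell t+o(\ell)$ with probability $1-o(1)$. By the law of large numbers, also $H(\ba\,|\,M)=\ell(s-t)+o(\ell)$ with probability $1-o(1)$. Since $0\le I(M;\bb)\le\ell t$, the exceptional codebooks contribute $o(\ell)$ to its mean. Thus some codebook satisfies
\begin{equation}\label{block}
H(\ba)=\ell s+o(\ell),\qquad I(M;\ba)=\ell t+o(\ell),\qquad I(M;\bb)\ge\ell G-o(\ell).
\end{equation}
As $m\le|\Sigma|^\ell$, we may regard $M$ as a word in $\Sigma^\ell$. By continuity, we can replace the law of $(\ba,M)$ by a rational law while preserving \eqref{block}, with $\bb$ still generated by $W$. Let $Q_\ell$ be the resulting computable law of $(\ba,M,\bb)$.

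\emph{Concatenation.} Let $c_\ell$ be the length of a program for $Q_1,\dots,Q_\ell$, and put $N_\ell=2^\ell+\ell c_{\ell+1}$. Build $(X,Y,X')$ in stages $\ell=1,2,\dots$, appending $N_\ell$ independent samples of $Q_\ell$ at stage $\ell$. If position $n$ lies in stage $\ell+1$, then $\ell\le\log n$ and $c_{\ell+1}\le n/\ell$. Hence the law of the construction up to a block boundary $n$ has a description of length $o(n)$.

Fix any nonempty subcollection of the three sequences. Let $w$ be its prefix up to a block boundary $n$, and let $\nu$ be the law of $w$. Almost surely, for all large such $n$,
\[
-\log\nu(w)-2\log n\le K(w)\le-\log\nu(w)+o(n).
\]
The lower bound follows from Kraft's inequality and the Borel--Cantelli lemma, and the upper bound follows by coding. The quantity $-\log\nu(w)$ is a sum of independent terms, one for each block. The $i$th block has length $O(\log i)$, so its term has variance $O(\log^2i)$. By Kolmogorov's strong law, $K(w)$ is almost surely the sum of the corresponding block entropies plus $o(n)$. An incomplete block changes complexities by $O(\log n)$.

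It now follows from \eqref{block} that, almost surely, the first two assertions hold and $mdim(X':Y)\ge G$. Given $(X,Y)$, the sequence $X'$ has law $W_X$, so it is almost surely a $W$-copy of $X$ over $Y$. Theorem \ref{main} then gives $Mdim(X':Y)\le G$.
\end{proof}

\section{Reductions with Unbounded Use and Data Processing Inequalities for Random Sequences}
We now allow arbitrary Turing reductions. Since they may read any part of the oracle, we consider the information that an entire oracle holds about a prefix of $Y$.

\begin{definition}
The \emph{oracle mutual dimensions} $mdim^*(X:Y)$ and $Mdim^*(X:Y)$ are the lower and upper limits of
\[
\frac{K(Y\res n)-K^X(Y\res n)}{n}.
\]
\end{definition}

They are at most $\dim(Y)$ and $\operatorname{Dim}(Y)$, respectively. If $Z\le_TX$, then $K^X(Y\res n)\le K(Y\res n\,|\,Z\res n)+O(\log n)$, and so
\begin{equation}\label{star}
mdim(Z:Y)\le mdim^*(X:Y)\quad\text{and}\quad Mdim(Z:Y)\le Mdim^*(X:Y).
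\end{equation}
The next lemma says that, for ergodic sources, the rest of $X$ adds only $o(n)$ bits to what $X\res n$ reveals about $Y\res n$. Its final step uses effective recurrence in the manner of \cite{BDHMS,Hoyrup}.

\begin{lemma}\label{saturate}
Let $\mu$ be an ergodic measure on pairs of sequences. Then
\[
mdim(X:Y)=Mdim(X:Y)=Mdim^*(X:Y)
\]
for $\mu$-almost every $(X,Y)$. If $\mu$ is computable, this holds for every $\mu$-random pair.
\end{lemma}

\begin{proof}
Let $e,e_1,e_2$ be the entropy rates of $\mu$ and its two marginals. By Theorem \ref{erg}, the pairs in question satisfy $K(Y\res n)/n\to e_2$ and
\[
mdim(X:Y)=Mdim(X:Y)=e_1+e_2-e.
\]
In view of \eqref{star}, it suffices to prove that
\begin{equation}\label{goal}
\liminf_{n\to\infty}K^X(Y\res n)/n\ge e-e_1.
\end{equation}

There is a constant $c$, independent of $X$ and $Y$, such that
\[
K^X(Y\res(n+m))\le K^X(Y\res n)+K^{\sigma^nX}((\sigma^nY)\res m)+c.
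\]
Indeed, we can run the first program, read $n$ from the length of its output, and run the second program with the shifted oracle. Thus the functions $f_n=K^X(Y\res n)+c$ are subadditive. By Kingman's subadditive ergodic theorem \cite{Kingman}, $f_n/n$ converges almost everywhere to the constant $\gamma=\lim_n\E f_n/n$.

Regard $X$ and $Y$ as random variables with law $\mu$. For each oracle, $K^X$ satisfies Kraft's inequality, so
\[
\E f_n\ge H(Y\res n\,|\,X)=\lim_{N\to\infty}H(Y\res n\,|\,X\res N).
\]
Splitting $Y\res kn$ into $k$ blocks and using stationarity gives
\[
H(X\res kn,Y\res kn)\le H(X\res(kn+N))+kH(Y\res n\,|\,X\res N).
\]
Divide by $k$ and let $k\to\infty$ to obtain $H(Y\res n\,|\,X\res N)\ge n(e-e_1)$. Hence $\gamma\ge e-e_1$, and \eqref{goal} holds almost everywhere.

Now let $\mu$ be computable, let $(X,Y)$ be $\mu$-random, and fix a rational $r<\gamma$. The sets
\[
C_N=\{(S,T):K^S(T\res n)\ge rn\text{ for all }n\ge N\}
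\]
are effectively closed, and one of them has positive measure. By Theorem \ref{erg}, it contains $(\sigma^kX,\sigma^kY)$ for some $k$. For this fixed $k$ and all large $n$,
\[
rn\le K^{\sigma^kX}((\sigma^kY)\res n)\le K^X(Y\res(n+k))+O(1).
\]
Letting $r$ increase to $\gamma$ proves \eqref{goal}.
\end{proof}

\begin{theorem}\label{nouse}
Let $(X,Y)$ be random for a computable ergodic measure. If $Z$ is Turing reducible to a $W$-copy of $X$ over $Y$, then
\[
Mdim(Z:Y)\le G_W\bigl(\dim(X),mdim(X:Y)\bigr).
\]
In particular,
\begin{equation}\label{all}
Mdim(Z:Y)\le mdim(X:Y)\quad\text{for every }Z\le_TX.
\end{equation}
For every shift-invariant probability measure, computable or not, almost every pair $(X,Y)$ satisfies \eqref{all}.
\end{theorem}

\begin{proof}
Let $\mu$ be the measure and $X'$ the copy. By Theorem \ref{vL}, $(X',Y)$ is random for the computable measure $\mu'$ obtained by passing the first coordinate of $\mu$ through $W$. This measure is a factor of the product of $\mu$ with an i.i.d.\ process, so it is ergodic. By \eqref{star}, Lemma \ref{saturate}, and Theorem \ref{main},
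\[
Mdim(Z:Y)\le Mdim^*(X':Y)=mdim(X':Y)\le G_W\bigl(\dim(X),mdim(X:Y)\bigr).
\]
The identity channel gives \eqref{all}. For the last assertion, the pairs satisfying the conclusion of Lemma \ref{saturate} form a Borel set that has measure $1$ under every ergodic measure. Apply the ergodic decomposition and \eqref{star}.
\end{proof}

For the rest of the section, fix a computable distribution $P$ on $\Sigma$ with positive entries, and let $F$ and $\eta$ be as in Section 2. For memoryless sources, we can sharpen \eqref{all} by regarding $Y$ itself as a noisy copy of $X$.

\begin{theorem}\label{coupled}
Let $(X,Y)$ be random for the product measure with letter distribution $P(a)W(b\,|\,a)$. Then every $Z\le_TX$ satisfies
\[
mdim(Z:Y)\le F(\dim(Z))\quad\text{and}\quad Mdim(Z:Y)\le F(\operatorname{Dim}(Z)),
\]
where $F(\tau)\le\min\{\eta\tau,mdim(X:Y)\}$. Conversely, for all $\tau\ge0$ and $\varepsilon>0$, some $Z\in\Sigma^\infty$ that is cl-reducible to $X$ has
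\[
\operatorname{Dim}(Z)\le\tau+\varepsilon\quad\text{and}\quad mdim(Z:Y)\ge F(\tau)-\varepsilon.
\]
\end{theorem}

\begin{proof}
By Theorem \ref{vL}, $X$ is $P^\infty$-random and $Y$ is $W_X$-random relative to $X$. Since $Z\le_TX$, the sequence $Y$ is a $W$-copy of $X$ over $Z$. Apply Lemma \ref{npl} with these roles. The empirical distributions of $X$ converge to $P$, and $\dim(X)=H(P)$. The resulting chain therefore has $A\sim P$ and $I(U;A)\le t$, so $r\le F(t)$. Choosing subsequences as in Theorem \ref{main} gives
\[
mdim(Z:Y)\le F(mdim(X:Z))\le F(\dim(Z))
\]
and the corresponding inequality for $Mdim$ and $\operatorname{Dim}$. Every $W$-chain with $A\sim P$ has $I(U;B)\le I(A;B)$, and $I(A;B)=mdim(X:Y)$ by Theorem \ref{erg}. This and the definition of $\eta$ give the bound on $F$.

For the converse, take $\ell$ and $f$ from part 1 of Theorem \ref{shannon}. After renaming its values, $f$ maps $\Sigma^\ell$ into $\Sigma^\ell$. Obtain $Z$ by applying $f$ to successive blocks of $X$. The use is at most $n+\ell$. The blocks of $(Z,Y)$ form a random sequence for a computable product measure. By Theorem \ref{erg}, $\operatorname{Dim}(Z)=H(f(\ba))/\ell$ and $mdim(Z:Y)=I(f(\ba);\bb)/\ell$.
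\end{proof}

We now drop all assumptions on $Y$. Lemma \ref{letter} is not suited to this setting, because its error grows with the length of the oracle prefix being read. We use hypercontractivity instead, whose constants do not depend on that length. Posobin and Shen \cite{PS} used it to obtain an estimate like \eqref{small} below on finite cubes.

\begin{lemma}[Oracle Processing Lemma]\label{opl}
Let $X$ be $P^\infty$-random, let $Y$ be any sequence, and let $X'$ be a $W$-copy of $X$ over $Y$. For every $\theta>\eta$,
\[
K(Y\res n)-K^{X'}(Y\res n)\le\theta\bigl(K(Y\res n)-K^X(Y\res n)\bigr)+O(\log n).
\]
\end{lemma}

\begin{proof}
Let $\mu=P^\infty$, and let $\nu$ be the law of the channel output when the input has law $\mu$. Take $q$ from part 2 of Theorem \ref{shannon}. Applying that theorem to indicator functions and using monotone convergence, we get $\int W_S(\mathcal O)^q\,d\mu(S)\le\nu(\mathcal O)^{1/\theta}$ for every open $\mathcal O\subseteq\Gamma^\infty$. Therefore, for $\varepsilon>0$,
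\begin{equation}\label{small}
\mu\{S:W_S(\mathcal O)>\varepsilon\}\le\varepsilon^{-q}\nu(\mathcal O)^{1/\theta}.
\end{equation}

We will use the following operation. Given an effectively open set, a computable measure, and a rational $\delta>0$, the \emph{truncation at $\delta$} is the union of those finite stages of the set whose measures are less than $2\delta$. It is effectively open, uniformly in the data, and has measure at most $2\delta$. It equals the original set if that set has measure at most $\delta$. The operation relativizes.

For nonempty strings $y$ over the alphabet of $Y$ and for $j\in\mathbb N$, define the uniformly effectively open sets
\begin{align*}
\mathcal O(y,j)&=\{T\in\Gamma^\infty:K^T(y)\le j\},\\
\mathcal E(y,j)&=\{S\in\Sigma^\infty:W_S(\mathcal O(y,j))>|y|^{-3}\}.
\end{align*}
The function $y\mapsto\int2^{-K^T(y)}\,d\nu(T)$ is lower semicomputable and has sum at most $1$. By the coding theorem, there is a constant $c$ with $\nu(\mathcal O(y,j))\le2^{j+c-K(y)}$. By \eqref{small},
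\begin{equation}\label{measure}
\mu(\mathcal E(y,j))\le|y|^{3q}\,2^{-(K(y)-j-c)/\theta}.
\end{equation}

We claim that
\begin{equation}\label{member}
X\in\mathcal E\bigl(Y\res n,K^{X'}(Y\res n)\bigr)\quad\text{for all large }n.
\end{equation}
Choose an integer $c'$ such that $K^T(y)\le c'|y|$ for all $T$ and nonempty $y$. For $n\ge1$ and $j\le c'n$, truncate $\mathcal O(Y\res n,j)$ at $n^{-3}$ with respect to $W_X$. These sets form a Solovay test relative to $(X,Y)$, so $X'$ lies in only finitely many of them. If \eqref{member} fails at $n$, then the set with $j=K^{X'}(Y\res n)$ is unchanged by truncation and contains $X'$. This proves the claim.

Next, we turn membership in a small set into a short description relative to $X$. For $k\in\mathbb N$, let $\mathcal E(y,j,k)$ be the truncation of $\mathcal E(y,j)$ at $2^{-k}$ with respect to $\mu$. Put
\[
g_S(y)=2^{-K(y)}\sum_{j,k\ge0}\frac{2^k\,\mathbf 1[S\in\mathcal E(y,j,k)]}{(j+1)^2(k+1)^2}.
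\]
This function is lower semicomputable in $(S,y)$, and $\int\sum_yg_S(y)\,d\mu(S)<\infty$. Since $X$ is $\mu$-random, $\sum_yg_X(y)$ is finite. The coding theorem relative to $X$ gives
\begin{equation}\label{code}
K^X(y)\le-\log g_X(y)+O(1).
\end{equation}

Finally, for large $n$, let $y=Y\res n$, $j=K^{X'}(y)$, and
\[
k=\bigl\lfloor(K(y)-j-c)/\theta-3q\log n\bigr\rfloor.
\]
If $k\ge0$, then \eqref{measure} and \eqref{member} show that $X\in\mathcal E(y,j,k)$. Since $j$ and $k$ are $O(n)$, \eqref{code} gives
\[
K(y)-K^X(y)\ge k-O(\log n).
\]
If $k<0$, the same inequality follows from $K^X(y)\le K(y)+O(1)$. Substituting the value of $k$ proves the lemma.
\end{proof}

\begin{theorem}\label{oracle}
Let $X$ be $P^\infty$-random, and let $Y$ be any sequence. If $Z$ is Turing reducible to a $W$-copy of $X$ over $Y$, then
\[
mdim(Z:Y)\le\eta\cdot mdim^*(X:Y)\le\eta\cdot\dim(Y)
\]
and
\[
Mdim(Z:Y)\le\eta\cdot Mdim^*(X:Y)\le\eta\cdot\operatorname{Dim}(Y).
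\]
For each such $X$, neither line holds for all $Y$ and $Z$ with a smaller nonnegative constant in place of $\eta$.
\end{theorem}

\begin{proof}
Combine \eqref{star} with Lemma \ref{opl}, and let $\theta$ decrease to $\eta$.

For optimality, let $0\le\theta<\eta$, and choose $\tau,\varepsilon>0$ with $F(\tau)-\varepsilon>\theta(\tau+\varepsilon)$. Let $X'$ be $W_X$-random relative to $X$. By Theorems \ref{vL} and \ref{coupled}, applied to $(X,X')$, there is a $Y\le_TX$ with $mdim(X':Y)>\theta\operatorname{Dim}(Y)$. Since $Y\le_TX$, the sequence $X'$ is a $W$-copy of $X$ over $Y$. Take $Z=X'$.
\end{proof}

Every binary sequence $X$ with $\operatorname{Dim}(X)>0$ computes binary sequences $Z$ with $\operatorname{Dim}(Z)$ arbitrarily close to $1$ \cite{FHPVW}. Theorem \ref{oracle} shows that mutual dimension cannot always be amplified, even when both sequences are processed.

\begin{corollary}
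For every rational $t\in(0,1)$, there are binary sequences $X$ and $Y$ with $mdim(X:Y)=Mdim(X:Y)=t$ such that, for all binary $Z_1\le_TX$ and $Z_2\le_TY$,
\[
Mdim(Z_1:Z_2)\le t\cdot\operatorname{Dim}(Z_1)\le t.
\]
\end{corollary}

\begin{proof}
Write $t=j/\ell$ with $\ell$ large enough that $\ell2^j\le2^\ell$. Let $P$ be uniform on $\Sigma=\{0,1\}^\ell$. Let $W$ choose $i$ uniformly modulo $\ell$ and output $i$ together with the input bits at positions $i,\dots,i+j-1$ modulo $\ell$. Its outputs can be encoded by distinct words of $\ell$ bits.

Consider a $W$-chain with $A\sim P$, and let $A^{(i)}$ be the window of $j$ bits starting at $i$. Each position lies in $j$ windows, so Shearer's inequality \cite{CGFS} gives $\sum_iH(A^{(i)}\,|\,U)\ge jH(A\,|\,U)$. Therefore
\[
I(U;B)=j-\frac1\ell\sum_iH(A^{(i)}\,|\,U)\le t\,I(U;A).
\]
Thus $\eta\le t$. We also have $I(A;B)=j$.

Take a random pair for the product measure with letter distribution $P(a)W(b\,|\,a)$, and write it in binary to obtain $(X,Y)$. Both mutual dimensions equal $j/\ell$ by Theorem \ref{erg}. Read in blocks, $Y$ is a $W$-copy of $X$ over every $Z_1\le_TX$. Theorem \ref{oracle} now gives $Mdim(Z_2:Z_1)\le t\operatorname{Dim}(Z_1)$.
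\end{proof}

We close by showing that the randomness hypotheses of this section cannot simply be dropped.

\begin{example}\label{example}
Let $(R,Y)$ be a random pair of binary sequences for the uniform measure. Form $X$ from $R$ by writing $Y[i]$ at every position $k^2$ with $2^i\le k<2^{i+1}$. Only $O(\sqrt n)$ of the first $n$ bits are overwritten, so $\dim(X)=1$. The string $X\res n$ is determined by $R\res n$ and $O(\log n)$ further bits, so $Mdim(X:Y)=0$. Yet $Y\le_TX$ and $mdim(Y:Y)=1$. Thus \eqref{case} fails for unrestricted Turing reductions.

Now let $W$ flip bits with computable probability $p\in(0,1/2)$, and let $X'$ be a $W$-copy of $X$ over $Y$. A majority vote over the $2^i$ noisy copies of $Y[i]$ is wrong with a probability that is summable in $i$. These errors form a Solovay test, so only finitely many occur, and $Y\le_TX'$. Taking $Z=Y$ gives $mdim(Z:Y)=1>(1-2p)^2\dim(Y)$. Hence the randomness of $X$ in Theorem \ref{oracle} cannot be weakened to $\dim(X)=1$.
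\end{example}

\end{document}
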